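\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Lie}{Lie}

\title{\bf The hypergeometric closed-form threshold for extended Gini indices under gamma distributions, with application to L-moments}
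\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which extended lower and upper Gini indices of a gamma population have a hypergeometric closed form in the shape parameter $\alpha$. The building blocks are exponentials, gamma functions and generalized hypergeometric functions ${}_pF_q$ of constant argument, with parameters that are affine in $\alpha$ and have rational slopes. They may be combined by algebraic operations, by differentiation and by solving algebraic differential equations. \citet{VS} give the indices of order $m$ as integrals and state, without proof, that closed forms exist only for $m=2$. We prove that, in the above sense, they exist exactly when $m\leqslant4$. For $m=4$ we construct a formula with one ${}_3F_2$ and one ${}_6F_5$, and show that Gauss functions ${}_2F_1$ do not suffice. The upper indices of orders $m\geqslant5$ are differentially independent over the building blocks, and so are the lower ones. The same threshold holds for expected gamma order statistics and L-moments. In particular, we obtain an exact formula for the L-kurtosis.
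\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended Gini index, closed form, generalized hypergeometric function, difference Galois theory, L-kurtosis.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} MSC 60E05 $\cdot$ MSC 62G30 $\cdot$ MSC 33C20 $\cdot$ MSC 12H10.}

\section{Introduction}

The gamma distribution is a standard model for income, in part because inequality measures can often be computed from it exactly. Its Gini coefficient is a ratio of gamma functions of the shape $\alpha$ \citep{MJ}. It is natural to ask how much of this tractability survives for finer measures of inequality.

\citet{GR} proposed the $m$th Gini index, a normalized expected range of $m$ observations. \citet{VS} split it into an extended lower and an extended upper index, and proved that the natural estimators of both are unbiased in gamma populations. Their expressions for the indices are integrals of powers of the incomplete gamma function. At the end of their Section~2 they remark, without proof, that these integrals have no closed form unless $m=2$. Later work extends the unbiasedness to larger classes of indices \citep{VS26,VSQ}, and the second of these papers still gives the $m$th Gini index as an integral.

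Several evaluations are available from the literature on order statistics. \citet{Gupta} gave finite sums for integer $\alpha$. For general $\alpha$, \citet{NP} used Lauricella series, whose number of variables grows with $m$. The formula of \citet{Hosking} for the L-skewness involves one incomplete beta function and already settles $m=3$. The case $m=4$ amounts to the L-kurtosis, which is usually computed from rational approximations \citep[Appendix]{HW}.

In this paper, we find the order at which one-variable hypergeometric formulas stop. We construct such a formula for $m=4$ (Theorem~\ref{thm-four}) and prove that there is none for any $m\geqslant5$ (Corollary~\ref{cor-main}). Table~\ref{tab-summary} gives the classification. Here, a closed form must hold on an interval of values of $\alpha$. The parameters of its building blocks are affine in $\alpha$ with rational slopes, and the arguments of its hypergeometric blocks are constant (Definition~\ref{def-closed}).

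\begin{table}[htb]
\centering
\caption{Orders for which a closed form exists, in the sense of Definition~\ref{def-closed}.}
\label{tab-summary}
\begin{tabular}{lcc}
\toprule
Building blocks & Lower or upper index & $m$th Gini index\\
\midrule
$\exp$, $\Gamma$ & $m=2$ & $m\leqslant3$\\
$\exp$, $\Gamma$, ${}_2F_1$ & $m\leqslant3$ & $m\leqslant3$\\
$\exp$, $\Gamma$, all ${}_pF_q$ with $p\leqslant q+1$ & $m\leqslant4$ & $m\leqslant5$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds use an invariant of recurrences in $\alpha$, which we call the height. The indices of order $m$ cannot be built from functions of height less than $m-1$ (Theorem~\ref{thm-main}), whereas every building block has height at most $3$, however large $p$ and $q$ are (Theorem~\ref{thm-pfq}). The first proof follows the Galois-theoretic approach to differential independence of \citet{HS}. Related independence results for sums are due to \citet{Schneider}. The second proof views a hypergeometric term as a $\mathcal D$-module on a torus, as in \citet{LS}, separates its polynomial and polar parts, as in \citet{vH}, and applies a semisimplicity theorem of \citet{Mochizuki}. We are not aware of an earlier one-variable formula for $m=4$, or of an earlier proof of impossibility for these indices.

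Section~\ref{sec-2} derives recurrences for the indices and the formula of order four. Section~\ref{sec-3} defines closed forms and bounds the height of their building blocks. Section~\ref{sec-4} proves the lower bounds. Section~\ref{sec-5} treats order statistics and L-moments, and Section~\ref{sec-6} closes the paper.

\section{Extended Gini indices, recurrences and explicit formulas}\label{sec-2}

Let $X,X_1,X_2,\ldots$ be independent gamma variables with shape $\alpha>0$. By scale invariance we take the rate to be $1$. For $m\geqslant2$, the extended lower and upper Gini indices are
\[
IG_{m;\min}=\frac{\E[X_1-\min\{X_1,\ldots,X_m\}]}{m\alpha},
\qquad
IG_{m;\max}=\frac{\E[\max\{X_1,\ldots,X_m\}-X_1]}{m\alpha},
\]
and their sum is the $m$th Gini index $IG_m$.

Let $F$ and $f$ be the distribution function and density of $X$, and put $g(x)=xf(x)$. For integers $2\leqslant k\leqslant l$, define
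\[
U_{k,l}(\alpha)=\frac1{(l-k)!}\int_0^\infty g^k(x)F^{l-k}(x)\,\frac{{\rm d}x}{x},
\qquad
c_k=U_{k,k}=\frac{\Gamma(k\alpha)}{k^{k\alpha}\Gamma^k(\alpha)},
\]
and set $U_{k,l}=0$ for $k>l$. The mean $\overline X_k$ of $k$ observations has density $g^k(x)/(xc_k)$. Hence, with $I$ the regularized incomplete beta function,
\begin{equation}\label{eq-beta}
U_{k,k+1}=c_k\,I_{1/(k+1)}(\alpha,k\alpha),
\qquad
p_j\equiv\E[F^j(\overline X_2)]=\frac{j!\,U_{2,j+2}}{c_2}.
\end{equation}
With $\theta_k=k^k/(k+1)^{k+1}$, Stirling's formula gives
\begin{equation}\label{eq-ratio}
\frac{c_{k+1}}{c_k}=\frac{\theta_k^\alpha}{B(\alpha,k\alpha)}\sim\sqrt{\frac{k\alpha}{2\pi(k+1)}},\qquad\alpha\to\infty.
\end{equation}
The Gini coefficient is $G=2c_2/\alpha=\Gamma(\alpha+\frac12)/\{\sqrt\pi\,\Gamma(\alpha+1)\}$. We write $\sigma$ for the shift $\alpha\mapsto\alpha+1$ and $\K$ for the field $\C(\alpha)$.

\begin{proposition}\label{prop-rep}
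For $m\geqslant2$,
\[
IG_{m;\max}=\frac{(m-1)G}{2}\,p_{m-2},
\qquad
IG_{m;\min}=\frac{(m-1)G}{2}\sum_{j=0}^{m-2}(-1)^j\binom{m-2}{j}p_j .
\]
\end{proposition}
\begin{proof}
Since $g'(x)=(\alpha-x)f(x)$, integration by parts gives, for every polynomial $w$,
\begin{equation}\label{eq-stein}
\E[Xw(F(X))]=\alpha\int_0^1w(v)\dd v+c_2\,\E[w'(F(\overline X_2))].
\end{equation}
Take $w(v)=mv^{m-1}$ for the maximum and $w(v)=m(1-v)^{m-1}$ for the minimum.
\end{proof}

\begin{proposition}\label{prop-rec}
There are $A_{k,j}\in\K$, not depending on $l$, such that
\begin{equation}\label{eq-rec}
\sigma U_{k,l}=\sum_{j=k}^lA_{k,j}U_{j,l},\qquad
A_{k,k}=\prod_{i=1}^{k-1}\Big(1+\frac{i}{k\alpha}\Big),\quad
A_{2,3}=-\frac1{12\alpha^2},\quad A_{2,4}=\frac1{72\alpha^3}.
\end{equation}
Each $U_{k,l}$ extends to a meromorphic function on $\C$.
\end{proposition}
\begin{proof}
Let $U^{[r]}_{k,l}$ be $U_{k,l}$ with a factor $x^r$ inserted in the integrand. Integrating the derivative of $x^rg^kF^{l-k}$ gives the first identity below. The relations $\sigma g=xg/\alpha$ and $\sigma F=F-g/\alpha$ give the second:
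\[
U^{[r+1]}_{k,l}=\Big(\alpha+\frac rk\Big)U^{[r]}_{k,l}+\frac1kU^{[r]}_{k+1,l},
\qquad
\sigma U_{k,l}=\sum_{i\geqslant0}\frac{(-1)^i}{i!\,\alpha^{k+i}}\,U^{[k]}_{k+i,l}.
\]
Repeated substitution of the first into the second yields the recurrence and $A_{k,k}$. The values of $A_{2,3}$ and $A_{2,4}$ follow from
\[
U^{[2]}_{j,l}=\alpha\Big(\alpha+\frac1j\Big)U_{j,l}+\Big(\frac{2\alpha}j+\frac1{j^2}\Big)U_{j+1,l}+\frac{U_{j+2,l}}{j(j+1)}.
\]
The integrals are holomorphic for $\operatorname{Re}\alpha>0$, and the invertible system \eqref{eq-rec} continues them to $\C$.
\end{proof}

Thus both indices equal $G/2$ for $m=2$. For $m=3$ they are $G(1-p_1)$ and $Gp_1$, where $p_1=I_{1/3}(\alpha,2\alpha)$, which is equivalent to the formula of \citet{Hosking}. We now evaluate the next case.

\begin{theorem}\label{thm-four}
For every $\alpha>0$, we have $IG_{4;\max}=\frac32Gp_2$ and $IG_{4;\min}=\frac32G(1-2p_1+p_2)$, where
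\begin{align}
p_2={}&\frac{\arctan\sqrt2}{\pi}
+\frac{H}{3\alpha^2}\;{}_3F_2\!\left(\begin{matrix}1,\ 3\alpha,\ 4\alpha\\ \alpha+1,\ 3\alpha+1\end{matrix};\frac14\right)\nonumber\\
&+\eta\;{}_6F_5\!\left(\begin{matrix}1,\ \alpha+\frac14,\ \alpha+\frac34,\ \alpha+\frac13,\ \alpha+\frac23,\ \alpha+\frac{10}9\\[2pt]
\alpha+1,\ \alpha+1,\ \alpha+\frac43,\ \alpha+\frac53,\ \alpha+\frac19\end{matrix};1\right)\label{eq-four}
\end{align}
and
\[
H=\frac{c_4}{c_2}=\frac{\Gamma(\alpha+\frac14)\Gamma(\alpha+\frac34)}{2\sqrt2\,\pi\,\Gamma^2(\alpha)},
\qquad
\eta=\frac{(9\alpha+1)H}{12\alpha^2(3\alpha+1)(3\alpha+2)}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop-rep}, only \eqref{eq-four} needs proof. Put $D=2\alpha^2(2\alpha+1)$ and
\[
w_n=\frac{H\,(4\alpha)_n}{4^n(\alpha)_{n+1}}=\frac{4^{-3\alpha-n}\,\Gamma(4\alpha+n)}{\Gamma(\alpha)\Gamma(2\alpha)\Gamma(\alpha+n+1)},
\quad
W_j=\sum_{n\geqslant0}n^jw_n,
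\quad
\Omega=\sum_{n\geqslant0}\frac{w_n}{3\alpha+n}.
\]
The last two terms of \eqref{eq-four} are $\Omega$ and $\sum_{n\geqslant0}\eta(\alpha+n)$. The expansion
\[
I_x(a,b)=\frac{x^a(1-x)^b}{B(a,b)}\sum_{n\geqslant0}\frac{(a+b)_n}{(a)_{n+1}}\,x^n,
\]
together with \eqref{eq-beta} and \eqref{eq-ratio}, shows that $W_0=U_{3,4}/c_2$. Hence \eqref{eq-rec} gives
\begin{equation}\label{eq-dp}
D(\sigma p_2-p_2)=-\frac{2\alpha}3W_0+\frac H9.
\end{equation}

Let $\Pi(n)=(4\alpha+n)(\alpha+n)(\alpha+n-1)$. Then $D\,\sigma w_{n-3}=\Pi(n)w_n$ for $n\geqslant3$, and
\[
\frac{\Pi(n)}{3\alpha+n}=n^2+(3\alpha-1)n-2\alpha+\frac D{3\alpha+n}.
\]
Summing $4(\alpha+n+1)w_{n+1}=(4\alpha+n)w_n$ with weights $1$ and $n+1$, we get $W_1=4H/3$ and $3W_2=W_1+4\alpha W_0$. Therefore
\begin{align*}
D(\sigma\Omega-\Omega)
&=W_2+(3\alpha-1)W_1-2\alpha W_0-\sum_{n=0}^2\frac{\Pi(n)w_n}{3\alpha+n}\\
&=-\frac{2\alpha}3W_0+H\left\{4\alpha-\frac89-\frac{4(\alpha-1)}3-\frac{\alpha(4\alpha+1)}{3\alpha+1}-\frac{(2\alpha+1)(4\alpha+1)}{2(3\alpha+2)}\right\}\\
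&=-\frac{2\alpha}3W_0+H\left\{\frac19+\frac{(2\alpha+1)(9\alpha+1)}{6(3\alpha+1)(3\alpha+2)}\right\}.
\end{align*}
Subtracting this from \eqref{eq-dp}, we obtain
\begin{equation}\label{eq-tel}
(p_2-\Omega)-\sigma(p_2-\Omega)=\eta.
\end{equation}

As $\alpha\to\infty$, \eqref{eq-ratio} gives $0\leqslant\Omega\leqslant W_0/(3\alpha)\leqslant c_3/(3\alpha c_2)\to0$. Also, $p_2$ is the probability that $\overline X_2-X_3$ and $\overline X_2-X_4$ are both positive, and these differences have correlation $1/3$. By the central limit theorem and the bivariate normal orthant formula,
\[
p_2\to\frac14+\frac{\arcsin(1/3)}{2\pi}=\frac{\arctan\sqrt2}{\pi}.
\]
Summing \eqref{eq-tel} over $\alpha,\alpha+1,\ldots$ proves \eqref{eq-four}.
\end{proof}

\begin{remark}
At $\alpha=1$ the terms of \eqref{eq-four} are $0.3041$, $0.0486$ and $0.0084$, to four decimals. At $\alpha=2$ they are $0.3041$, $0.0352$ and $0.0045$. Direct integration gives $p_2=13/36\approx0.3611$ and $p_2=5347/15552\approx0.3438$, respectively.
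\end{remark}

\section{Closed forms and heights of hypergeometric functions}\label{sec-3}

This section fixes the class of formulas to be excluded and finds a property shared by all its building blocks. Let $\cM$ be the field of meromorphic functions of $\alpha\in\C$. Functions are \emph{differentially independent} over a subfield if they and all their derivatives are algebraically independent over it. A single function for which this fails is \emph{differentially algebraic} over the subfield.

\begin{definition}\label{def-closed}
A \emph{parameter} is a function $r\alpha+s$ with $r\in\mathbb Q$ and $s\in\C$, other than a constant non-positive integer. The \emph{building blocks} are
\[
e^{c\alpha},\qquad\Gamma(a),\qquad{}_pF_q(a_1,\ldots,a_p;b_1,\ldots,b_q;z_0),\quad p\leqslant q+1,
\]
where $a,a_i,b_j$ are parameters, and $c$ and $z_0\neq0$ are complex constants. When $p=q+1$, any branch may be taken if $z_0\ne1$, and $z_0=1$ is allowed if the series converges for $\alpha$ in a non-empty open set. A function has a \emph{closed form} if it is differentially algebraic over the field generated by $\K$, the building blocks and their derivatives.
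\end{definition}

\begin{remark}
The blocks extend meromorphically to $\C$ (see Step~5 below). Being differentially algebraic means generating, with all derivatives, an extension of finite transcendence degree. Closed forms are therefore preserved by algebraic operations, differentiation and indefinite integration in $\alpha$. They are also preserved by substitution into $\exp$, $\log$, $\arctan$, $\operatorname{erf}$, elliptic functions, or any ${}_pF_q$ with constant parameters. By analytic continuation, it suffices for such a formula to hold on an interval. The definition does not admit multivariable series, irrational slopes, or blocks such as $\gamma(\alpha,\alpha)$ in which a parameter and the argument both vary.
\end{remark}

For an integer $N\geqslant1$, put $\tau=\sigma^N$. A \emph{$\tau$-module} is a finite-dimensional $\K$-space with an additive bijection $\tau$ satisfying $\tau(hv)=\tau(h)\tau(v)$ for $h\in\K$. It is \emph{isotypic} if all its composition factors are isomorphic. We call it a \emph{layer} if it is a sum of isotypic submodules. A layer is a direct sum of isotypic modules of distinct types, so submodules, quotients and finite direct sums of layers are layers. Every semisimple module is a layer.

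\begin{definition}
A $\tau$-module $M$ has \emph{height at most $d$} if there are submodules $0=M_0\subseteq\cdots\subseteq M_d=M$ such that each $M_i/M_{i-1}$ is a layer. A function in $\cM$ has height at most $d$ if, for all $N$ divisible by some fixed integer, it lies in a $\tau$-module $M\subset\cM$ of height at most $d$. These functions and $\K$ generate a field $\cK_d$. In particular, $\cK_0=\K$.
\end{definition}

\begin{proposition}\label{prop-height}
\begin{enumerate}
\item The functions of height at most $d$ form a $\K$-space. It is stable under differentiation, and under multiplication by any $h\neq0$ with $\sigma^Nh/h\in\K$ for some $N$.
\item A solution of a non-zero homogeneous linear recurrence over $\K$ of order at most $d$, in some power of $\sigma$, has height at most $d$. In particular, the exponential and gamma blocks have height at most $1$, and the ${}_2F_1$ blocks have height at most $2$.
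\end{enumerate}
\end{proposition}
\begin{proof}
Direct sums, quotients and the map $M\mapsto hM$ preserve the bound on the height. For a $\tau$-module $W\subset\cM$, the set $W^+=\{u+v':u,v\in W\}$ is again a $\tau$-module. Suppose that $W/M_{i-1}$ is isotypic. Both $(W+M_{i-1}^+)/M_{i-1}^+$ and $W^+/(W+M_{i-1}^+)$ are homomorphic images of it, under $v\mapsto v$ and $v\mapsto v'$. So $W^+/M_{i-1}^+$ is isotypic, and the $M_i^+$ filter $M^+$ by layers. This proves Item~1.

The shifts of a solution of a recurrence of order at most $d$ span a module of dimension at most $d$. Any composition series of it is a filtration by layers. For ${}_2F_1$ with $z_0\neq1$, Gauss's contiguous relations give a recurrence of order at most $2$. If its coefficients all vanish for the given parameters and argument, displace these in a generic direction, divide by the common power of the displacement, and take the limit. For $z_0=1$, use Gauss's summation theorem.
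\end{proof}

The order of the recurrence satisfied by a ${}_pF_q$ block can grow with $p$ and $q$. Its height stays bounded.

\begin{theorem}\label{thm-pfq}
Every building block has height at most $3$.
\end{theorem}

We first state the published results needed. Let $\mathcal D=\C[\alpha,n]\langle\tau^{\pm1},z^{\pm1}\rangle$ act on meromorphic functions $u(\alpha,n)$ by $\tau u=u(\alpha+N,n)$ and $zu=u(\alpha,n-1)$. This is the ring of algebraic differential operators on the torus with coordinates $\tau^{-1}$ and $z$, whose Euler operators are $\alpha/N$ and $n$. Put $t=z-z_0$ and $\partial=z^{-1}n$, so that $[\partial,t]=1$.

\begin{itemize}
\item[(D1)] A cyclic module $\mathcal Du$ is holonomic if the words of length at most $j$ in the generators of $\mathcal D$, applied to $u$, span a space of dimension $O(j^2)$. Holonomic modules have finite length, and their subquotients are holonomic \citep[see][]{LS}.
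\item[(D2)] A holonomic module $M$ has a Kashiwara--Malgrange filtration $(V^j)_{j\in\Z}$ along $t=0$. It is decreasing and exhaustive, each $V^j$ is stable under $\alpha,\tau^{\pm1},z^{\pm1}$, and $tV^j\subseteq V^{j+1}$, $\partial V^j\subseteq V^{j-1}$. Let $\Psi M\subseteq V^0/V^1$ and $\Phi M\subseteq V^{-1}/V^0$ be the generalized eigenspaces of $t\partial$ for the eigenvalues $0$ and $-1$. These are holonomic $\C[\alpha]\langle\tau^{\pm1}\rangle$-modules, the functors $\Psi$ and $\Phi$ are exact, and $M/tM\cong\Psi M/t\Phi M$ \citep{K83,MM}.
\item[(D3)] If $M$ is simple and holonomic, then the graded module of $\Psi M$ for the monodromy filtration of the nilpotent map $\nu=t\partial$ is semisimple. This was conjectured by \citet{K98} and proved by \citet[Section~19.4]{Mochizuki}. In particular, $\ker\nu/(\ker\nu\cap\operatorname{im}\nu)$ is semisimple, since it embeds in the graded piece of weight zero.
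\end{itemize}

The functor $\K\otimes_{\C[\alpha]}-$ is exact. It takes holonomic $\C[\alpha]\langle\tau^{\pm1}\rangle$-modules to $\tau$-modules, and simple ones to simple ones or zero. We keep the symbols $V^j,\Psi,\Phi$ after applying it. The operator $t^i\partial^i=t\partial(t\partial-1)\cdots(t\partial-i+1)$ is invertible on $\Phi M$, so
\begin{equation}\label{eq-embed}
\partial^i:\Phi M\longrightarrow V^{-i-1}/V^{-i}\quad\text{is injective for all }i\geqslant0.
\end{equation}
A module that is finitely generated over $\K[z^{\pm1}]$ equals $V^{-i}$ for large $i$, and therefore has $\Phi=0$.

\begin{proof}[Proof of Theorem~\ref{thm-pfq}]
Let $y$ be a ${}_pF_q$ block, and let $N$ be any common denominator of the slopes. Put $b_0=1$ and
\[
T(\alpha,n)=\frac{\prod_{i=1}^p\Gamma(a_i+n)}{\prod_{j=0}^q\Gamma(b_j+n)}.
\]
Let $\Xi\subset\K$ be the union of the classes $\Z-a_i$ and $\Z-b_j$. Each class is stable under $\tau$. Let $\Lambda$ be $\K[n]$ with all $n-x$, $x\in\Xi$, inverted. Then $zT/T$ and $\tau T/T$ are units of $\Lambda$.

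\smallskip\noindent\emph{Step 1: a simple submodule.}
For $u\in\Lambda T$ and $x\in\Xi$, let $\ord_xu$ be the order of $u$ along the line $n=x(\alpha)$. Put
\[
\kappa(x)=\#\{j:b_j+x\in\Z\}-\#\{i:a_i+x\in\Z\}.
\]
If $u\ne0$, then $\ord_{x+e}u$ equals $0$ for all large integers $e$, and $\kappa(x)$ for all large negative $e$. Define
\[
\cH=\{u\in\Lambda T:\ \ord_xu\geqslant\min\{0,\kappa(x)\}\text{ for all }x\in\Xi\}.
\]
This space is stable under $\K$ and $\mathcal D$, and it contains a non-zero polynomial multiple of $T$.

Every non-zero $u\in\cH$ generates $\cH$ over $\K[n]\langle z^{\pm1}\rangle$. It suffices to check this after localizing at each maximal ideal of $\K[n]$. At $n-x$ with $x\in\Xi$, some $z^eu$ has order exactly $\min\{0,\kappa(x)\}$. At any other maximal ideal, $z^eu/T$ is a unit for all but finitely many $e$.

The module $\mathcal DT$ is holonomic by (D1). Indeed, words of length at most $j$ multiply $T$ by rational functions with a common denominator of degree $O(j)$ and numerators of degree $O(j)$. Choose a simple submodule $\cH^\circ$ of $\mathcal DT\cap\cH$. By the preceding paragraph, $\K\cH^\circ=\cH$. Set $\cA=\K\mathcal DT$ and $\cQ=\cA/\cH$. Then (D2) applies to $0\to\cH\to\cA\to\cQ\to0$, and (D3) applies to $\cH$.

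\smallskip\noindent\emph{Step 2: $\Phi\cQ=0$ and $\Psi\cQ$ is a layer.}
Elements of $\cA$ have poles of order at most $p$ along each line $n=x(\alpha)$. Hence $\cQ=\bigoplus_{x\in\Xi}\cQ_x$ over $\K[n]$, where $\cQ_x\cong\K[n]/(n-x)^{\mu_x}$ with $\mu_x\leqslant p$. Since $z$ maps $\cQ_x$ bijectively onto $\cQ_{x+1}$, the module $\cQ$ is finitely generated over $\K[z^{\pm1}]$. Thus $\Phi\cQ=0$ and $\Psi\cQ\cong\cQ/t\cQ$.

Each class $x+\Z$ contributes to $\cQ/t\cQ$ a direct summand of dimension $\mu_x$. The endomorphism of $\cQ$ that acts on each $\cQ_x$ as $n-x$ commutes with $z$ and $\tau$. On this summand it is nilpotent with a single Jordan block. The images of its powers therefore form a composition series with isomorphic factors, and the summand is isotypic.

\smallskip\noindent\emph{Step 3: $\dim\Phi\cH\leqslant1$.}
Fix a non-zero $u\in\cH$. It satisfies $P(n)u=zQ(n)u$ for some non-constant monic $P,Q\in\K[n]$. Hence
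\begin{equation}\label{eq-PQ}
n^eP(n)u=z(n+1)^eQ(n)u,\qquad e\geqslant0.
\end{equation}
By Step~1, $\cH$ is the union of the modules $L_e=\sum_{i=0}^e\K[z^{\pm1}]n^iu$. If $\deg P\ne\deg Q$, then \eqref{eq-PQ} shows that $\cH=L_e$ for large $e$, so $\Phi\cH=0$.

Otherwise write $P=n^r+P_1n^{r-1}+\cdots$ and $Q=n^r+Q_1n^{r-1}+\cdots$. Then \eqref{eq-PQ} gives $(1-z)L_e\subseteq L_{e-1}$ for $e\geqslant r$, and
\[
(1-z)n^eu\equiv(e-r+Q_1-P_1)\,n^{e-1}u\pmod{L_{e-2}},\qquad e>r.
\]
Choose $e_0\geqslant r$ so that the coefficient is non-zero for $e>e_0$. For such $e$, the $\K[z^{\pm1}]$-module $L_e/L_{e_0}$ is generated by $n^eu$ and killed by a power of $1-z$. Consequently, the $\K[z^{\pm1}]$-submodules of $\cH/L_{e_0}$ form a chain. For large $i$ the same holds for its quotient $\cH/V^{-i}$, so the kernel of $t$ on this quotient has dimension at most $1$. That kernel contains $V^{-i-1}/V^{-i}$, and \eqref{eq-embed} gives the claim.

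\smallskip\noindent\emph{Step 4: $\cA/t\cA$ has height at most $2$.}
By Steps~2 and~3, $\dim\Phi\cA\leqslant1$. The map $\nu$ on $\Psi\cA$ factors through $\Phi\cA$, so its image has dimension at most $1$ and lies in $t\Phi\cA$. Let $E=\Psi\cH\cap\ker\nu$. By (D3), the image of $E$ in $\Psi\cA/t\Phi\cA\cong\cA/t\cA$ is semisimple. Moreover, $\Psi\cA/E$ embeds in $\Psi\cQ\oplus\nu\Psi\cA$, which is a layer. This proves the claim.

\smallskip\noindent\emph{Step 5: summation.}
The space $\mathcal B=\K+\K T(\alpha,0)\subset\cM$ is a layer. For $u\in\cA$ and all large integers $n$, we have $u(\alpha,n)\in\mathcal B$. For large $n_0$, define
\[
S(u)=\sum_{n\geqslant n_0}u(\alpha,n)z_0^n\ \in\ \cM/\mathcal B,
\]
with the sum interpreted as follows.

Suppose first that $p\leqslant q$ or $z_0\ne1$. Every element of $\Lambda$ is a $\K$-linear combination of products of integer powers of the factors $n-x$. Hence $\sum_{n\geqslant n_0}u(\alpha,n)\zeta^{n-n_0}$ is $T(\alpha,0)$ times a $\K$-linear combination of hypergeometric series in $\zeta$ with the same value of $p-q$. Continue it to $\zeta=z_0$ along the path that defines $y$. The value is meromorphic in $\alpha$ \citep[\S16.2]{DLMF}. The identity
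\[
\sum_{n\geqslant n_0}(tu)(\alpha,n)\zeta^n=u(\alpha,n_0-1)\zeta^{n_0}+(\zeta-z_0)\sum_{n\geqslant n_0}u(\alpha,n)\zeta^n
\]
shows that $S(tu)=0$.

Suppose now that $p=q+1$ and $z_0=1$. Stirling's formula gives $u\sim\sum_{i\geqslant0}r_i(\alpha)n^{s(\alpha)-i}$, with $r_i\in\K$ and $s$ affine, locally uniformly outside a discrete set. By the Euler--Maclaurin formula, the partial sum up to $J$ has an expansion in $1$, $\log J$ and the powers $J^{s+1-i}$. Define the sum as the coefficient of $1$, taking $s(\alpha)\notin\Z$ if $s$ is not constant. This agrees with the ordinary sum when the latter converges. Subtracting finitely many terms of the expansion of $u$ expresses it, locally in $\alpha$, through a convergent series and values of the Riemann zeta function (constants, if $s$ is constant). So it is meromorphic. The partial sums of $tu$ are $u(\alpha,n_0-1)-u(\alpha,J)$, whose constant term lies in $\mathcal B$. Again $S(tu)=0$.

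In both cases $S$ is independent of $n_0$, is $\K$-linear, commutes with $\tau$ and factors through $\cA/t\cA$. By Step~4, the inverse image of $S(\cA)$ in $\cM$ has height at most $3$. It contains $T(\alpha,0)\,y$, and Proposition~\ref{prop-height} completes the proof.
\end{proof}

\section{Non-existence of closed forms for extended Gini indices}\label{sec-4}

We now show that each increase in $m$ raises the required height by one. Fix $N\geqslant1$ and $\alpha_0>0$. Call a function \emph{eventually rational} if it agrees with an element of $\K$ at $\alpha_0+Nj$ for all large integers $j$. The first item below uses the discrete residue test for summability \citep[see][]{CS}.

\begin{proposition}\label{prop-nonrat}
Let $\psi_{k,s}=(\log c_k)^{(s)}$ for $k\geqslant2$ and $s\geqslant1$. None of the following is eventually rational:
\begin{enumerate}
\item a non-trivial finite product of integer powers of the $c_k$, or a non-trivial finite $\C$-linear combination of the $\psi_{k,s}$;
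\item $(U_{k,k+1}-\beta c_k)/c_{k+1}$, where $k\geqslant2$ and $\beta\in\C$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $h_k=\tau c_k/c_k=\prod_{j=0}^{N-1}A_{k,k}(\alpha+j)$. In the set $-1/k+N\Z$, the function $h_k$ has exactly one zero, which is simple, and no pole. For $k'<k$, the function $h_{k'}$ has neither zeros nor poles there. If Item~1 fails, compare the values at consecutive points of the progression and, for a product, take the logarithmic derivative of the resulting identity in $\K$. We obtain
\[
\sum_{k,s}e_{k,s}(\log h_k)^{(s)}=\tau h-h,\qquad h\in\K,
\]
with constants $e_{k,s}$ not all zero. Choose $e_{k,s}\ne0$ with $k$ maximal. Add the coefficients of $(\alpha-x)^{-s}$ in the partial fraction expansions over $x\in-1/k+N\Z$. The left side gives $(-1)^{s-1}(s-1)!\,e_{k,s}$ and the right side gives $0$, a contradiction.

Suppose that the function in Item~2 eventually agrees with $h\in\K$, and put
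\[
y=\frac{U_{k,k+1}-hc_{k+1}}{c_k}=I_{1/(k+1)}(\alpha,k\alpha)-h\,\frac{c_{k+1}}{c_k}.
\]
By \eqref{eq-rec}, $\tau y-y\in\K c_{k+1}/c_k$. It vanishes at infinitely many positive points, so $y$ is $N$-periodic. As $\alpha\to+\infty$, the incomplete beta term tends to $1/2$ by the central limit theorem. The other term is then bounded along the progression, so \eqref{eq-ratio} forces $h=O(1/\alpha)$. Hence $y\to1/2$, and $y\equiv1/2$. This says that
\[
\int_0^{1/(k+1)}v^{\alpha-1}(1-v)^{k\alpha-1}\dd v-\frac{\Gamma(\alpha)\Gamma(k\alpha)}{2\Gamma((k+1)\alpha)}=h(\alpha)\theta_k^\alpha.
\]
By the binomial expansion, the continuation of the integral has poles only at integers. The gamma ratio has a pole at $-j-1/k$ for every integer $j\geqslant0$. So $h$ has infinitely many poles, which is impossible.
\end{proof}

\begin{theorem}\label{thm-main}
Let $d\geqslant0$. The functions $U_{k,l}$ with $0\leqslant l-k<d$ belong to $\cK_d$. The functions $U_{k,l}$ with $l-k\geqslant d$ are differentially independent over $\cK_d$.
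\end{theorem}

The proof uses the following facts from \citet[Chapter~1 and Proposition~4.1]{vdPS}. Let $\mathcal S$ be the ring of complex sequences modulo eventual equality, with the shift $\tau$. Embed $\K$ in it by evaluation at $\alpha_0+Nj$. Every $\tau$-module $\mathcal V\subset\mathcal S$ lies in a $\tau$-stable $\K$-algebra $\cP\subset\mathcal S$, its Picard--Vessiot ring, with two properties.
\begin{itemize}
\item[(P1)] The $\K$-automorphisms of $\cP$ commuting with $\tau$ form a complex linear algebraic group $\bG$. It acts rationally on $\cP$, with fixed ring $\K$. In particular, $\Lie\bG$ acts by $\K$-linear derivations.
\item[(P2)] For a subquotient $W$ of $\mathcal V$, let $\Sol W$ be the space of $\K$-linear maps $W\to\cP$ commuting with $\tau$. Then $\Sol$ is an exact contravariant functor to finite-dimensional representations of $\bG$, and $\Sol W$ is irreducible when $W$ is simple.
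\end{itemize}
Furthermore, $\bG=\bG_u\rtimes\bL$, where $\bG_u$ is the unipotent radical and every rational representation of $\bL$ is completely reducible \citep{Mostow}.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By \eqref{eq-rec}, $U_{k,l},\ldots,U_{l,l}$ span a module of dimension at most $l-k+1$. This gives the first assertion.

Suppose that a non-zero polynomial over $\cK_d$ vanishes at the derivatives $U_{k,l}^{(s)}$ with $l\leqslant m$, $l-k\geqslant d$ and $s\leqslant r$. After clearing denominators, its coefficients lie in the algebra $\K[M]$ generated by a $\tau$-module $M\subset\cM$ of height at most $d$, for some $N$. Fix one non-zero coefficient. Outside a countable set of $\alpha_0>0$, this coefficient has no zeros or poles on $\alpha_0+N\Z$, and a given basis of $M$ has no poles there. Evaluate along such a progression, keeping the same notation. We obtain a non-trivial relation in $\mathcal S$, and $M$ still has height at most $d$. Let $\mathcal V$ be spanned by $M$, the $1/c_k$ and all $U_{k,l}^{(s)}$ with $2\leqslant k\leqslant l\leqslant m$ and $s\leqslant r$.

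\smallskip\noindent\emph{Step 1: the action of $\bG$ on the $U_{k,l}^{(s)}$.}
Let $R=\C[\varepsilon]/(\varepsilon^{r+1})$, and let $\mathbf B$ be the group of invertible upper triangular matrices over $R$, indexed by $2,\ldots,m$. It is a connected solvable complex group. Its constant diagonal matrices form a maximal torus $\mathbf T$. The matrix of Taylor polynomials
\[
Z=\big(U_{k,l}(\alpha+\varepsilon)\big)_{2\leqslant k,l\leqslant m}
\]
is invertible over $\cP\otimes R$, and $\tau(Z)Z^{-1}$ has entries in $\K\otimes R$ by \eqref{eq-rec}. For $\gamma\in\bG$, the matrix $Z^{-1}\gamma(Z)$ is therefore fixed by $\tau$, and this defines an algebraic homomorphism $\bG\to\mathbf B$. The image of $\bL$ meets the unipotent radical of $\mathbf B$ trivially. So it consists of semisimple elements and is conjugate into $\mathbf T$ \citep[Theorem~10.6]{Borel}. Choose $b\in\mathbf B$ such that
\[
\rho(\gamma)=(Zb)^{-1}\gamma(Zb)
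\]
satisfies $\rho(\bL)\subseteq\mathbf T$. We claim that $\rho(\bG)=\mathbf B$.

The diagonal entries of $\rho(\gamma)$ are
\[
\rho(\gamma)_{k,k}=\chi_k(\gamma)\exp\Big\{\sum_{s=1}^r(\gamma\psi_{k,s}-\psi_{k,s})\frac{\varepsilon^s}{s!}\Big\},
\qquad\chi_k(\gamma)=\frac{\gamma c_k}{c_k}.
\]
By (P1) and Item~1 of Proposition~\ref{prop-nonrat}, the characters $\chi_k$ are multiplicatively independent. They are trivial on $\bG_u$, so $\rho(\bL)=\mathbf T$. By the same two facts, the image of the homomorphism $\gamma\mapsto(\gamma\psi_{k,s}-\psi_{k,s})_{k,s}$ lies in no hyperplane of $\C^{(m-1)r}$. Being an algebraic subgroup, it is the whole space. Thus every invertible diagonal over $R$ occurs in $\rho(\bG)$.

The group $\rho(\bG)=\rho(\bG_u)\mathbf T$ is connected, and its Lie algebra is the sum of its $\mathbf T$-weight spaces. The zero weight space consists of all diagonal matrices over $R$. The others are therefore of the form $J_{k,l}E_{k,l}$, where $E_{k,l}$ is a matrix unit and $J_{k,l}$ is an ideal of $R$. Suppose that $J_{k,k+1}\subseteq\varepsilon R$. By connectedness, $\rho(\gamma)_{k,k+1}$ vanishes at $\varepsilon=0$ for all $\gamma$. Then
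\[
y=(Zb)_{k,k+1}\big|_{\varepsilon=0}=b_{k,k+1}(0)\,c_k+b_{k+1,k+1}(0)\,U_{k,k+1}
\]
satisfies $\gamma y=\chi_{k+1}(\gamma)y$, so $y/c_{k+1}\in\K$. This contradicts Item~2 of Proposition~\ref{prop-nonrat}. Hence $J_{k,k+1}=R$ for all $k$, and taking brackets proves the claim.

\smallskip\noindent\emph{Step 2: derivations that vanish on $M$.}
By complete reducibility, each $\varepsilon^sE_{k,k+1}$ lifts to some $\xi_{k,s}\in\Lie\bG$ on which $\bL$ acts through the character $\chi=\chi_k/\chi_{k+1}$. This character has infinite order.

Let $W$ be an isotypic subquotient of $M$. The group $\bG_u$ acts trivially on irreducible representations of $\bG$. By (P2), $\Sol W$ is thus, over $\bL$, a direct sum of copies of one irreducible representation $E$. The element $\xi_{k,s}$ defines an $\bL$-equivariant map $\chi\otimes\Sol W\to\Sol W$. If this map were non-zero, we would have $\chi\otimes E\cong E$, and determinants would give $\chi^{\dim E}=1$. Hence $\xi_{k,s}$ kills $\Sol W$. The same follows when $W$ is a layer.

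Let $(M_i)$ be the filtration of $M$ by layers. We have shown that if $\varphi\in\Sol M$ vanishes on $M_{i-1}$, then $\xi_{k,s}\circ\varphi$ vanishes on $M_i$. Starting from the inclusion $M\to\cP$, we see that every composition of $d$ or more of the $\xi_{k,s}$ vanishes on $M$. For $l-k\geqslant d\geqslant1$, the derivation
\[
[\xi_{k,s},[\xi_{k+1,0},[\cdots,\xi_{l-1,0}]\cdots]]
\]
therefore vanishes on $M$, and its image in $\Lie\mathbf B$ is $\varepsilon^sE_{k,l}$. Let $\mathfrak n_d$ be the span of the $\varepsilon^sE_{k,l}$ with $l-k\geqslant d$. For each $Y\in\mathfrak n_d$ we obtain a derivation $\delta$ of $\cP$ with
\begin{equation}\label{eq-der}
\delta(\K[M])=0,\qquad\delta(Zb)=ZbY.
\end{equation}
For $d=0$ we have $M=0$, and this follows directly from Step~1.

\smallskip\noindent\emph{Step 3: the contradiction.}
Taking $\cP$-linear combinations extends \eqref{eq-der} to all $Y\in\cP\otimes\mathfrak n_d$. This set is a two-sided ideal in the algebra of upper triangular matrices over $\cP\otimes R$. For $l-k\geqslant d$ we may thus take $Y=(Zb)^{-1}\varepsilon^sE_{k,l}\,b/s!$, which gives $\delta Z=\varepsilon^sE_{k,l}/s!$. This derivation sends $U^{(s)}_{k,l}$ to $1$, and it kills $\K[M]$ and all the other $U^{(s')}_{k',l'}$. It therefore acts on the assumed relation as a partial derivative. Differentiating according to a monomial of maximal total degree with non-zero coefficient shows that this coefficient is zero, a contradiction.
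\end{proof}

We now apply Theorems~\ref{thm-four}, \ref{thm-pfq} and~\ref{thm-main} to the indices.

\begin{corollary}\label{cor-main}
For a gamma population, each of $IG_{m;\min}$ and $IG_{m;\max}$ has a closed form in $\alpha$, in the sense of Definition~\ref{def-closed}, if and only if $m\leqslant4$. The index $IG_m$ has one if and only if $m\leqslant5$. The other entries of Table~\ref{tab-summary} are also exact. Moreover, for $d\geqslant0$, each of the families
\[
(IG_{m;\min})_{m\geqslant d+2}\qquad\text{and}\qquad(IG_{m;\max})_{m\geqslant d+2}
\]
is differentially independent over $\cK_d$.
\end{corollary}
\begin{proof}
Since $Gp_j=2\,j!\,U_{2,j+2}/\alpha$, Theorem~\ref{thm-main} shows that $Gp_j\in\cK_d$ for $j<d$ and that $(Gp_j)_{j\geqslant d}$ is differentially independent over $\cK_d$. By Proposition~\ref{prop-rep}, either index of order $m$ is a combination of $Gp_0,\ldots,Gp_{m-2}$ with constant coefficients, the last of which is non-zero. This triangular relation proves the independence statement. For $IG_m$, the last non-zero coefficient is that of $Gp_{m-2}$ when $m$ is even and of $Gp_{m-3}$ when $m$ is odd.

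By Proposition~\ref{prop-height} and Theorem~\ref{thm-pfq}, the blocks in row $d$ of Table~\ref{tab-summary} lie in $\cK_d$, together with their derivatives. This excludes all orders not listed in the table. The formulas for $G$, $p_1$ and $p_2$ in Section~\ref{sec-2} cover the listed orders.
\end{proof}

\begin{corollary}\label{cor-order}
For $m\geqslant2$, the least order of a non-zero homogeneous linear recurrence in $\alpha$ with polynomial coefficients satisfied by $IG_{m;\min}$, or by $IG_{m;\max}$, is $m-1$.
\end{corollary}
\begin{proof}
Either index is $v_2/\alpha$, where $v_k=\sum_{l\leqslant m}\beta_lU_{k,l}$ for suitable constants $\beta_l$. By \eqref{eq-rec}, the $\K$-span of $v_2,\ldots,v_m$ is stable under $\sigma$. So there is a recurrence of order at most $m-1$. A shorter one would place the index in $\cK_{m-2}$, contrary to Corollary~\ref{cor-main}.
\end{proof}

\begin{remark}
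The constant $3$ in Theorem~\ref{thm-pfq} is optimal, since otherwise \eqref{eq-four} would put $p_2$ in $\cK_2$. Mochizuki's theorem is used only through Theorem~\ref{thm-pfq}. Theorem~\ref{thm-main}, Corollary~\ref{cor-order} and the first two rows of Table~\ref{tab-summary} do not depend on it.
\end{remark}

\section{Application to order statistics and L-moments}\label{sec-5}

The threshold applies to every linear functional of the gamma quantile function with a polynomial weight.

\begin{corollary}
Let $X$ be gamma distributed with shape $\alpha$ and rate $1$, and let $w$ be a polynomial with constant coefficients. Then $\E[Xw(F(X))]$ has a closed form in the sense of Definition~\ref{def-closed} if and only if $\deg w\leqslant3$. In particular, for any $1\leqslant i\leqslant m$, the expected order statistic $\E[X_{i:m}]$ has a closed form if and only if $m\leqslant4$. The same holds for the L-moment of order $m$.
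\end{corollary}
\begin{proof}
Constant $w$ are trivial. Otherwise, \eqref{eq-stein} writes $\E[Xw(F(X))]/\alpha$ as a constant plus a combination of the $Gp_j$ whose last non-zero term has $j=\deg w-1$. The argument of Corollary~\ref{cor-main} applies. The weight of $\E[X_{i:m}]$ is $m\binom{m-1}{i-1}v^{i-1}(1-v)^{m-i}$, and that of the L-moment is a shifted Legendre polynomial. Both have degree $m-1$.
\end{proof}

The second and fourth L-moments have weights $2v-1$ and $20v^3-30v^2+12v-1$. By \eqref{eq-stein}, they equal $2c_2$ and $c_2(60p_2-60p_1+12)$. Hence the L-kurtosis of the gamma, or Pearson type~III, distribution is exactly
\[
6-30\,I_{1/3}(\alpha,2\alpha)+30\,p_2,
\]
with $p_2$ given by \eqref{eq-four}. By Theorem~\ref{thm-main} with $d=2$, it has no closed form whose blocks are only exponentials, gamma functions and Gauss functions.

\section{Concluding remarks}\label{sec-6}

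We determined how far the integral formulas of \citet{VS} can be simplified within the class of Definition~\ref{def-closed}. They reduce to one-variable hypergeometric functions through order four and at no higher order. By the unbiasedness theorem of that paper, the same holds for the expectations of the extended Gini estimators in gamma populations, at every sample size of at least $m$.

The lower bounds concern formulas valid on an interval of shapes. They are compatible with the finite sums available at integer shapes and with multivariable Lauricella representations. We have not decided whether the threshold persists when irrational slopes are admitted, or when the parameters and the argument of a hypergeometric block may both vary with $\alpha$.

\end{document}
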